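# Learning additive nonparametric factor models without anchor features

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor models that attach a curve to each latent variable are flexible and easy to interpret. Their guarantees usually require anchor features or concern only the population distribution. We give a finite-sample guarantee for twice differentiable curves and $K$ weakly dependent latent variables. For each variable, we assume that two unknown linear combinations of the $P$ features trace a curve in that variable alone, with one coordinate increasing and the curve not straight. With Gaussian residuals and strong loadings, once $P$ and the sample size $N$ exceed a polynomial in $K$, our algorithm recovers the latent variables with root mean squared error of order $\sqrt{\log(2K)/N}+1/\sqrt P$. This rate is minimax optimal. The algorithm takes polynomial time if the latent variables are independent, or if the two combinations are quadratically related. The degrees of these polynomials depend on the regularity constants. For $N$ and $P$ sufficiently large, the loading functions are estimated at the one-dimensional rate that would apply if the latent variables were observed.

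## 1 Introduction

Factor analysis explains many measurements through a few unobserved variables. A natural nonparametric version is the additive model

$$x_{ij}=\sum_{k=1}^K f_{jk}(u_{ik})+\varepsilon_{ij},\qquad i=1,\dots,N,\quad j=1,\dots,P, \tag{1}$$

where each *latent location* $u_{ik}$ is uniform on $[0,1]$ and the loading functions $f_{jk}$ are unknown. The NIFTY model of Xu, Winter, Herring and Dunson (2023) has this form. It writes $x_i=\Lambda g(u_i)+\varepsilon_i$ and lets several coordinates of $g$ share one location.

If the locations were observed, (1) would be additive regression, and each $f_{jk}$ could be estimated at a one-dimensional rate (Stone, 1985; see Ferrere et al., 2026, for dependent designs). Whether such models can be fitted from moderate samples depends on whether this advantage survives when the locations are hidden. Xu et al. assume an anchor feature for each location, and construct these features by diffusion maps (Coifman and Lafon, 2006). They name the role of this pre-training as a topic for further study. The difficulty is that neighborhood methods compare observations that are close in all $K$ locations, and such pairs are exponentially rare in $K$.

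Several lines of work address parts of the question. Moran et al. (2022) and Moran and Krishnan (2026) prove identifiability from anchor features. Lachapelle et al. (2023) prove it for additive decoders without anchors, and Kivva et al. (2022) and Manring and Huang (2026) do so for other classes of decoders. These identifiability theorems concern the population distribution. Among estimation results, principal components attain the rate $N^{-1/2}+P^{-1/2}$ for linear factors, up to rotation (Bai, 2003). Local principal components handle general nonlinear factors, with exponents that deteriorate as $K$ grows (Feng, 2023). Independent subspace analysis separates independent blocks of finite dimension (Theis, 2006; Vempala and Xiao, 2011).

We show that, under the assumptions of Section 2, the locations in (1) can be recovered at essentially the rate of the linear factor model, with no rotational ambiguity. No feature needs to be an anchor. The signal need not have low rank or an eigenvalue gap, and each curve may span all of $\mathbb R^P$. To our knowledge, this is the first guarantee for such nonparametric models in which sample size and running time are both polynomial in $K$.

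The algorithm rests on two constructions. The first is a convex set of Gaussian width $O(\sqrt{\log 2K})$ that nearly contains a vector for each location, so that polynomially many random projections find all of them roughly. The second is an iteration that alternates convex curve fitting with sorting. Sorting imposes exactly the uniformity that Xu et al. impose softly, and the iteration converges geometrically to the optimal accuracy.

Section 2 gives the assumptions, Section 3 the algorithm and Section 4 the results. Section 5 discusses their limits. Proofs are in the Appendix.

## 2 The Framework

### 2.1 Smooth loadings and weakly dependent locations

The vectors $u_i\in[0,1]^K$ are independent copies of a vector $u$ with uniform marginals. The loading functions are centered, so $\int_0^1 f_{jk}=0$. Put

$$\gamma_k=P^{-1/2}(f_{1k},\dots,f_{Pk})^\top,\qquad \Gamma(u)=\sum_k\gamma_k(u_k),\qquad y_i=P^{-1/2}x_i .$$

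A vector $a\in\mathbb R^P$ defines an additive function $f_a=a^\top\Gamma$ and its observed version $\hat f_a=(a^\top y_i)_{i\le N}$.

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the $L^2$ norm under the law of $u$, and $\|\cdot\|_N$ for the root mean square over the sample. The norm $\|f\|_{C^2}$ is the largest of $\|f\|_\infty$, $\|f'\|_\infty$ and the Lipschitz constant of $f'$. One constant $B\ge2$ measures regularity. Constants $C,c>0$ depend only on $B$ unless stated otherwise.

**Assumption 1** (Smooth loadings). For all $a$, $\ \sum_k\|a^\top\gamma_k\|_{C^2}^2\le B^2|a|^2$.

**Assumption 2** (Weak dependence). Each $u_k$ has conditional density at least $1/B$ given the other locations. For all centered functions $r_k(u_k)$,

$$\sum_k\|r_k\|^2\le B\Big\|\sum_k r_k\Big\|^2,\qquad \Big\|\sum_k r_k\Big\|_{L^4}^2\le B\sum_k\|r_k\|_{L^4}^2 .$$

Assumption 2 holds for independent locations. It also holds for independent groups of bounded size whose joint densities are bounded below.

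### 2.2 Visible locations

Let $\mathcal G$ be the class of planar curves $q=(h,\phi)$ on $[0,1]$ with

$$\|h\|_{C^2},\|\phi\|_{C^2}\le B,\qquad h'\ge 1/B,\qquad \max(\phi'/h')-\min(\phi'/h')\ge 1/B .$$

The last condition says that the curve is not straight. Fix a tolerance $\eta$.

**Definition 1.** Location $k$ is *visible* if there are $|a|,|b|\le1$ and $(h,\phi)\in\mathcal G$ such that

$$\|f_a-h(u_k)\|_\infty\le\eta,\qquad \|f_b-\phi(u_k)\|_\infty\le\eta .$$

None of $a,b,h,\phi$ is known to the algorithm. Invisible locations are allowed and their curves may be zero, so $K$ need only be an upper bound.

We single out two cases for fast computation.

- **(I)** The locations are independent.
- **(Q)** For each visible location, $\phi$ can be chosen as an affine function of $h^2$.

**Example 1** (NIFTY). Let the locations be independent and the singular values of $\Lambda/\sqrt P$ be bounded above and below. This is a quantitative form of the full column rank assumed by Xu et al. Let the squared $C^2$ norms of the centered mappings attached to each location have a bounded sum. Then Assumptions 1–2 and (I) hold. Suppose a location has two mappings with $g_1'$ bounded below by a positive constant and $g_2'/g_1'$ varying by a fixed amount. Rescaled rows of the pseudo-inverse of $\Lambda$ show that it is visible for every $\eta$.

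**Example 2** (Infinitely many factors). Let $f_{jk}=\sum_{l\ge1}s_l\xi_{jkl}\varphi_l$, with independent random signs $\xi_{jkl}$ and shifted Legendre polynomials $\varphi_l$. Suppose that $s_1,s_2>0$, $\sum_l|s_l|\|\varphi_l\|_{C^2}<\infty$ and $P\ge K$. The constant in Assumption 1 is then bounded in probability. The vectors $P^{-1/2}(\xi_{jkl})_{j\le P}$, $l=1,2$, make every location visible and give (Q), with $\eta=O_p(K\sqrt{\log(2K)/P})$.

## 3 Computation

The inputs are the data, $B$, $K$, $\eta$, a failure probability $\alpha$ and the case to be used. The small constants $\theta,\delta$ and the large constants $R,C_R,C_1$ depend only on $B$. The *rank vector* of $z\in\mathbb R^N$ has entries $\operatorname{rank}(z_i)/N$, with ties broken arbitrarily.

### 3.1 Starting values

**Step 1:** Take a best approximation of rank at most $K\lceil\eta^{-1/2}\rceil$ to the matrix with rows $y_i$. Project its rows onto the ball of radius $BK$, and call them $\tilde y_i$. Let $\hat{\mathcal K}_r$ be the order-$r$ cumulant tensor of their empirical distribution, and put $\hat\Sigma=\hat{\mathcal K}_2$.

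**Step 2:** Form a convex search region $\mathcal C\subset\mathbb R^P$.

In case (I), let

$$\mathcal C=\Big\{\sum_{r=2}^R\hat{\mathcal K}_{r+1}(M_r):\ \|M_r\|_*\le C_R\Big\}.$$

Here $M_r$ is an order-$r$ tensor, contracted against $r$ indices of the cumulant. The norm is its nuclear norm as a $P\times P^{r-1}$ matrix.

In case (Q), let $\mathcal C$ consist of the vectors $\hat\Sigma a$ for which there are $M\succeq aa^\top$, $b$ and $\mu$ with

$$\operatorname{tr}M\le1,\qquad |b|,|\mu|\le5B^3,\qquad \frac1N\sum_i(\tilde y_i^\top M\tilde y_i-b^\top\tilde y_i-\mu)^2\le\eta^{1/4}. \tag{2}$$

In both cases set $\omega=C\sqrt{\log 2K}$. If neither case is assumed, use $\mathcal C=\{\hat\Sigma a:|a|\le1\}$ and $\omega=C\sqrt K$.

**Step 3:** Put $s=\delta^2/(2\omega)$. Draw $\xi\sim N(0,I_P)$, and let $z$ be the Euclidean projection of $s\xi$ onto $\mathcal C$. Record a minimizer of $|\hat\Sigma a-z|$ over $|a|\le1$ as a starting value. Repeat $\lceil4e^{C/s^2}\log(2K/\alpha)\rceil$ times.

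### 3.2 Refinement and screening

Fix a finite $\theta$-net of $\mathcal G$ for the supremum distance between derivatives. For a net element $q_0=(h_0,\phi_0)$, put $m=\phi_0'/h_0'$.

Let $\mathcal U(q_0)$ be the convex set of pairs of $C^1$ quadratic splines with knots $i/N$, with $C^2$ norms at most $2B$, and with derivatives within $\theta$ of $q_0'$ at the knots. Let $\rho$ be the convex function equal to $t^4$ for $|t|\le1$ and to $2t^2-1$ otherwise.

**Step 4:** For each starting value $a$ and each $q_0$, repeat the following $\lceil\log_2(1/\eta)\rceil$ times. Let $v$ be the rank vector of $\hat f_a$. Update $a$ by minimizing

$$\mathcal L^2=\frac1N\sum_i\Big[\rho(e_i)+\{e_i^*-m(v_i)e_i\}^2\Big],\qquad e=\hat f_a-h(v),\quad e^*=\hat f_b-\phi(v), \tag{3}$$

over $|a|,|b|\le1$ and $(h,\phi)\in\mathcal U(q_0)$. At the end, sort once more to obtain a final $v$.

**Step 5:** Accept $v$ if some $|a|,|b|\le1$ and $(h,\phi)\in\mathcal U(q_0)$ give $\|e\|_N+\|e^*\|_N\le C_1\eta$. Treat accepted vectors $v,v^*$ as duplicates if $v$ is within $\sqrt\eta$ of $v^*$ or $1-v^*$ in $\|\cdot\|_N$. Return one pair $(v,a)$ from each class of duplicates.

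Step 1 uses a singular value decomposition, and the other optimizations are convex. We count arithmetic operations. Inverse-polynomial numerical errors are absorbed in the bounds below.

## 4 Theoretical Properties

### 4.1 Recovery of the latent locations

Replacing $u_k$ by $1-u_k$ and reversing its curve leaves the data unchanged. We therefore measure error by

$$d_k(v)=\min\{\|v-u_k\|_N,\ \|v-(1-u_k)\|_N\}.$$

**Theorem 1** (Recovery without anchors). *There are $C_0,C,c>0$, depending only on $B$, with the following property. Let Assumptions 1–2 hold, let $0<\alpha\le1/2$, and suppose*

$$\sqrt{\log(2K/\alpha)/N}\le\eta\le(2K)^{-C_0}. \tag{4}$$

*Outside an event of probability $\alpha$, whenever the residual matrix satisfies $\|\varepsilon\|_{\rm op}\le\eta\sqrt{NP}$, the returned pairs correspond one-to-one to a set of locations that includes every visible location. The pair $(v,a)$ corresponding to location $k$ satisfies*

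$$d_k(v)\le C\eta,\qquad \|f_a-g(u_k)\|\le C\eta$$

*for some monotone function $g$ with $|g'|\ge c$.*

*The running time is at most $(NP)^C$ in cases (I) and (Q). In general it is at most $e^{CK}(NP)^C$.*

In particular, if every nonzero curve belongs to a visible location, the number of such locations is recovered exactly. The combinations $f_a$ are anchor features up to error $C\eta$, so the theorem also supplies a pre-training step with a guarantee.

No distributional assumption is made on the residuals. For independent $N(0,\sigma_j^2)$ residuals with unknown $\sigma_j\le B$, the operator norm condition holds with probability at least $1-\alpha$ when

$$\eta\ge3B\big\{\sqrt{\log(2K/\alpha)/N}+P^{-1/2}\big\}. \tag{5}$$

With equality in (5) and fixed $\alpha$, condition (4) asks only that $N$ and $P$ exceed a polynomial in $K$. The resulting rate cannot be improved.

**Theorem 2** (Lower bound). *There are absolute constants $C,c>0$ such that the following holds for $P\ge2K$ and $N\ge C\log2K$. For every procedure returning $K$ vectors, there is a model in which, with probability at least $c$, some location $k$ has*

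$$d_k(v)\ge c\big\{\sqrt{\log(2K)/N}+P^{-1/2}\big\}$$

*for all returned $v$. This model has independent standard normal residuals and independent locations, all visible with tolerance zero. It satisfies Assumptions 1–2 with $B\le C$.*

### 4.2 The one-dimensional rate for the loadings

**Theorem 3** (Additive regression with hidden covariates). *Let Assumptions 1–2 hold and all $K$ locations be visible. Let the residuals be independent $N(0,\sigma_j^2)$ variables, independent of the locations, with $\sigma_j\le B$. Assume (5), and (4) with a larger $C_0$. Fix $j$, and suppose that $f_{j1},\dots,f_{jK}$ have Hölder norms of order $\beta\ge2$ at most $B$.*

*The algorithm followed by one convex least squares fit gives estimators such that, with probability at least $1-4\alpha$ and up to relabeling and reflection,*

$$\frac1K\sum_k\|\hat f_{jk}-f_{jk}\|^2\le C\big\{N^{-2\beta/(2\beta+1)}+K^2\eta^2\big\},$$

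*where $C$ depends on $B$ and $\beta$.*

The first term is Stone's rate for observed covariates. With equality in (5), it dominates when $P\ge N$ and $K^2\log(2K/\alpha)\le N^{1/(2\beta+1)}$.

## 5 Discussion

For smooth, curved and sufficiently strong factors, additivity removes the curse of dimensionality even though the covariates are unobserved. The results have three main limits.

First, the exponents in (4) and in the running time depend on $B$ and are large. We make no claim about practical speed, and we do not analyze the posterior sampler of Xu et al.

Second, recovery is promised only for visible locations. Purely linear factors may be present but need not be returned. Assumption 1 excludes mappings with corners and unbounded mappings.

Third, for dependent locations outside case (Q), the sample size is polynomial in $K$ but our search is exponential. A search region of logarithmic squared width would close this gap, and we do not know whether one can be computed efficiently.

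## Appendix A. Proofs

### Conventions and sampling bounds

The constants are chosen in the order $\theta,\delta,R,C_R,C_1,C_0$. The constants in Lemmas 1, 2(a), 2(c), 5 and 6 do not depend on these choices. A quantity is *negligible* if it is at most $CK^C\eta^c$. By (4), a large $C_0$ makes it smaller than any prescribed constant times any prescribed negative power of $K$.

We use standard interpolation inequalities on $[0,1]$. If $\|f\|_{C^2}\le C$, then

$$\|f'\|\le C\|f\|^{1/2},\qquad \|f'\|_\infty\le C\|f\|^{2/5}. \tag{6}$$

If $f$ is centered, then $\|f\|_\infty\le\int|f'|\le\|f'\|$ and $\|f\|_\infty^2\le2\|f\|\|f'\|$.

For small $\theta$, each $(h,\phi)\in\mathcal U(q_0)$ has derivatives within $2\theta$ of $q_0'$. It also has $h'\ge1/(2B)$, and $\phi'/h'$ varies by at least $1/(2B)$. Interpolating derivatives linearly shows that each curve in $\mathcal G$ is uniformly within $B/N\le B\eta$ of a member of some $\mathcal U(q_0)$.

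Let $\mathcal M$ contain the functions $m$ from the net and their reflections $m(1-\cdot)$. They are bounded and Lipschitz with constant $C$, and have variance at least $c$.

Write $\mathcal K_r$ for the cumulant tensors of $\Gamma(u)$, and $\Sigma=\mathcal K_2$. Assumption 1 gives $|\gamma_k|,|\gamma_k'|\le B$. Together with Assumption 2, it gives $\|\Sigma\|_{\rm op}\le B^3$ and $\operatorname{tr}\Sigma\le B\sum_k\int|\gamma_k'|^2\le B^3K$.

**Lemma 1.** *Let $W=p(u_k)+r^*+m(u_k)r$, where $r,r^*$ are centered functions of the other locations, $|m|\le C$ and $\operatorname{var}m\ge c$. Then $\|p\|+\|r\|+\|r^*\|\le C\|W\|$.*

*Proof.* By the conditional density bound, we may replace $u_k$ by an independent uniform variable at the cost of a factor $B$. Hence

$$B\|W\|^2\ge\|p\|^2+\|r^*+(Em)r\|^2+\operatorname{var}(m)\|r\|^2.\qquad\square$$

Let $\mathcal F$ be the class of additive functions $\sum_kr_k(u_k)$ with $\sum_k(\|r_k\|_\infty+\|r_k'\|_\infty)^2\le A$, where $A$ is a large constant depending on $B$.

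**Lemma 2.** *With probability at least $1-\alpha/2$, the following hold for all $f,g\in\mathcal F$.*

*(a) For all $k$ and $m\in\mathcal M$, the function $W=f+m(u_k)g$ satisfies*

$$\tfrac12\|W\|-C\eta\le\|W\|_N\le2\|W\|+C\eta .$$

*(b) The difference $|\|W\|_N^2-\|W\|^2|$ is negligible for $W=f^2$, and for $W=f-F(g)$ whenever $|F(0)|+\operatorname{Lip}F\le A$.*

*(c) The empirical distribution function of each $u_k$ is within $C\eta$ of the uniform one.*

*(d) If $\|\varepsilon\|_{\rm op}\le\eta\sqrt{NP}$, the moment and cumulant tensors of the $\tilde y_i$, up to order $\max(4,R+1)$, differ negligibly in Frobenius norm from those of $\Gamma(u)$.*

*Proof.* (a) Replace $m$ and the components of $f,g$ by their averages on $L=\lceil\sqrt K/\eta\rceil$ equal cells. This changes $W$ uniformly by at most $C\eta$. For fixed $k$ and $m$, the resulting functions lie in a linear space of dimension at most $2KL$.

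On this space, Lemma 1 and Assumption 2 bound the sum of the squared norms of all univariate components by $C\|W\|^2$. A step function has supremum at most $\sqrt L$ times its norm, so $\|W\|_\infty^2\le CKL\|W\|^2$. By the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), the empirical Gram matrix of an orthonormal basis has spectrum in $[1/2,3/2]$, except with probability $4KLe^{-cN/(KL)}$. Since $N/(KL)\ge c\eta^{-1}K^{-3/2}\log(2K/\alpha)$, a union bound over $k$ and $m$ applies.

(b) The functions $W^2$ are bounded by $CK^C$. By the covering bound for univariate Lipschitz functions, they have a uniform $\eta$-net of logarithmic size $CK^C/\eta$. Hoeffding's inequality and (4) bound the deviation by $CK^C\sqrt\eta$.

(c) This is the Dvoretzky–Kiefer–Wolfowitz inequality with a union bound.

(d) Let $Y$ and $S$ have rows $y_i/\sqrt N$ and $\Gamma(u_i)/\sqrt N$, and put $D=K\lceil\eta^{-1/2}\rceil$. Step approximation gives a matrix $S_0$ of rank at most $D$ with $|S-S_0|\le BK\sqrt\eta$. The best rank-$D$ approximation $Y_D$ satisfies

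$$|Y_D-S_0|^2\le2\langle Y-S_0,Y_D-S_0\rangle\le2\big(|S-S_0|+\sqrt{2D}\,\eta\big)|Y_D-S_0| .$$

Projection onto the ball does not increase the error, so $N^{-1}\sum_i|\tilde y_i-\Gamma(u_i)|^2\le CK^2\eta$. Tensor powers of bounded order are $CK^C$-Lipschitz on that ball. By the bounded differences inequality, the empirical moment tensors of the $\Gamma(u_i)$ are within $CK^C\eta$ of their means. Finally, cumulants are fixed polynomials in moments. $\square$

Until the end of the proof of Theorem 1, we work on this event and assume the residual bound. Thus $\|\hat f_a-f_a\|_N\le\eta|a|$.

### The search region

**Lemma 3.** *For $\xi\sim N(0,I_P)$, we have $E\sup_{z\in\mathcal C}\xi^\top z\le\omega$. For each visible location, the vector $a$ of Definition 1 satisfies $\operatorname{dist}(\hat\Sigma a,\mathcal C)\le\delta$. In case (Q), $a$ is taken from the quadratically related pair.*

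*Proof.* For the general region, $\hat\Sigma a\in\mathcal C$ and the width is at most $|\hat\Sigma|\le C\sqrt K$.

*Width in case (I).* By duality, the width is at most $C_R\sum_rE\|\hat{\mathcal K}_{r+1}(\xi)\|_{\rm op}$, where the contracted tensor is read as a $P\times P^{r-1}$ matrix. Lemma 2(d) lets us remove the hats at negligible cost.

By independence, $\mathcal K_{r+1}$ is the sum of the cumulant tensors of the $\gamma_k(u_k)$. It is therefore a fixed linear combination, indexed by partitions, of tensors

$$E\sum_k\gamma_k(t_0)\otimes\cdots\otimes\gamma_k(t_r).$$

Here the $t_l$ are uniform, equal within each block of the partition and independent between blocks.

Let $b$ be a unit vector and $T$ a unit tensor of order $r-1\ge1$. Assumption 1 gives $\sum_k\{b^\top\gamma_k(t_1)\}^2\le B^2$. Applied to the columns of $T$, it also gives

$$\sum_k\langle T,\gamma_k(t_2)\otimes\cdots\otimes\gamma_k(t_r)\rangle^2\le B^{2(r-1)} .$$

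Cauchy–Schwarz yields $\|\mathcal K_{r+1}(\xi)\|_{\rm op}\le C\max_k\|\xi^\top\gamma_k\|_\infty$. The expectation of this maximum is at most

$$\int_0^1E\max_k|\xi^\top\gamma_k'(t)|\,dt\le C\sqrt{\log2K}.$$

*Approximation in case (I).* Put $Z=h(u_k)$, and let $\kappa_r$ be the joint cumulant of $\Gamma$ with $r$ copies of $Z$. Expanding $E(\Gamma e^{tZ})=E(e^{tZ})\sum_{r\ge1}\kappa_rt^r/r!$ gives the classical identity

$$E\{\Gamma p(Z)\}=\sum_{r\ge1}\frac{Ep^{(r)}(Z)}{r!}\,\kappa_r$$

for polynomials $p$. Choose $p(z)=[\{z-h(0)\}/\{h(1)-h(0)\}]^R$. Then

$$Ep'(Z)\ge B^{-1}\int_0^1p'(h)h'=B^{-1},\qquad |E\{\Gamma p(Z)\}|=|E\{\gamma_k(u_k)p(Z)\}|\le C/R .$$

Thus $\kappa_1$ is within $C/R$ of $\sum_{r=2}^R\lambda_r\kappa_r$, where $C$ does not depend on $R$ and $|\lambda_r|\le C_R$. Moreover, $\kappa_r$ differs negligibly from $\hat{\mathcal K}_{r+1}(a^{\otimes r})$. Take $M_r=\lambda_ra^{\otimes r}$ and $R\ge2C/\delta$.

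*Case (Q).* Write $h^2=\lambda\phi+\mu$. The definition of $\mathcal G$ gives $|\lambda|\le4B^2$ and $|\mu|\le5B^3$. By Lemma 2(d), the triple $(aa^\top,\lambda b,\mu)$ satisfies (2). Hence $\hat\Sigma a\in\mathcal C$.

Now take any feasible $(a,M,b,\mu)$. By Lemma 2(d), $\|\Gamma^\top M\Gamma-b^\top\Gamma-\mu\|$ is negligible. For $j\ne k$, the conditional density of $(u_j,u_k)$ given the other locations is at least $B^{-2}$. Under Lebesgue measure in these two variables, the pure interaction term of this function is $2G_{jk}$, where $G_{jk}(s,t)=\gamma_j(s)^\top M\gamma_k(t)$. So $\|G_{jk}\|_{L^2([0,1]^2)}$ is negligible.

Write $\Sigma\xi=\sum_kw_k$, where $w_k=E_u\{\gamma_k(u_k)f_\xi(u)\}$. Then

$$(\xi^\top\Sigma a)^2\le\sum_{j,k}w_j^\top Mw_k .$$

Each off-diagonal term is at most $\|G_{jk}\|_{L^2([0,1]^2)}\|f_\xi\|^2$, and $E_\xi\|f_\xi\|^2\le CK$. These terms contribute negligibly to the width.

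For the diagonal terms, integration by parts gives

$$w_k=-\int_0^1\gamma_k'(t)\Psi_k(t)\,dt,\qquad \Psi_k(t)=\xi^\top E_u\{\Gamma\,1(u_k\le t)\}.$$

Each $\Psi_k(t)$ is Gaussian with variance at most $\|\Sigma\|_{\rm op}$. Assumption 1, applied to the eigenvectors of $M$, gives $\sum_k\sup_t\gamma_k'(t)^\top M\gamma_k'(t)\le B^2$. Therefore

$$\Big(\sum_kw_k^\top Mw_k\Big)^{1/2}\le B\int_0^1\max_k|\Psi_k(t)|\,dt .$$

The right side does not depend on $M$ and has mean at most $C\sqrt{\log2K}$. Replacing $\Sigma$ by $\hat\Sigma$ has negligible cost. $\square$

The next lemma uses the Gaussian shift argument from the dual Sudakov inequality (Ledoux and Talagrand, 1991). Ma et al. (2016) use rare Gaussian draws in a similar way for tensor decomposition.

**Lemma 4.** *With probability at least $1-\alpha/2$ over Step 3, each visible location has a starting value $a^*$ with $\|f_{a^*}-h(u_k)\|\le4\sqrt\delta$.*

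*Proof.* Let $z_0\in\mathcal C$ be nearest to $\hat\Sigma a$, so that $|z_0|\le C$. The projection $z$ of $z_0+s\xi$ onto $\mathcal C$ satisfies $|z-z_0|^2\le s\xi^\top(z-z_0)$. Hence $E|z-z_0|^2\le s\omega=\delta^2/2$, and $|z-z_0|\le\delta$ with probability at least $1/2$.

The density of $N(z_0,s^2I)$ with respect to $N(0,s^2I)$ has second moment $e^{|z_0|^2/s^2}$. By Cauchy–Schwarz, an unshifted draw gives $|z-z_0|\le\delta$ with probability at least $e^{-C/s^2}/4$. Step 3 therefore misses this event with probability at most $\alpha/(2K)$.

When the event occurs, $|\hat\Sigma(a^*-a)|\le4\delta$, so $|\Sigma(a^*-a)|\le5\delta$. It follows that $\|f_{a^*}-f_a\|^2=(a^*-a)^\top\Sigma(a^*-a)\le10\delta$. $\square$

### Sorting and refitting

Fix a location $k$. For $|a|\le1$, write $f_a=g_k(u_k)+r$, where $r$ is the sum of the other components. Put

$$\Delta(a)=\|r\|+\eta,\qquad \mathcal E(v)=\theta\|v-u_k\|_N+\|(v-u_k)^2\|_N .$$

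**Lemma 5.** *Suppose $g_k'\ge c$, and let $v$ be the rank vector of $f_a+\zeta$, where $\zeta\in\mathbb R^N$. With $\Delta=\Delta(a)$,*

$$\|v-u_k\|_N\le C(\Delta+\|\zeta\|_N),\qquad \mathcal E(v)\le C(\theta\Delta+\Delta^{5/4}+\eta+\|\zeta\|_N).$$

*Proof.* Rearrange the sample values of $u_k$ into a vector $u^*$ with rank vector $v$. By Lemma 2(c), $|u_i^*-v_i|\le C\eta$. Monotone matching minimizes every convex cost $\psi$, so

$$\sum_i\psi\{f_a(u_i)+\zeta_i-g_k(u_i^*)\}\le\sum_i\psi\{r(u_i)+\zeta_i\}.$$

Apply this with $\psi(t)=t^2$ and with $\psi=\rho$. We have $\rho(s+t)\le C\{\rho(s)+\rho(t)\}$, and $\rho(t)$ is comparable to $\min(t^2,t^4)$. Since $c\le g_k'\le B$,

$$\|v-u_k\|_N\le C(\|r\|_N+\|\zeta\|_N+\eta),\qquad \|(v-u_k)^2\|_N\le C(\|r^2\|_N+\|\zeta\|_N+\eta).$$

Lemma 2(a) gives $\|r\|_N\le C\Delta$. It remains to show that $\|r^2\|_N\le C\Delta^{5/4}$.

Let $r_j$ be the components of $r$. Combine $\|r_j\|_\infty^2\le2\|r_j\|\|r_j'\|$ with Assumptions 1–2 and Hölder's inequality. This gives

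$$\|r\|_\infty\le C\sqrt{K\Delta},\qquad \|r^2\|\le C\sum_j\|r_j\|^{3/2}\|r_j'\|^{1/2}\le C\Delta^{3/2}.$$

If $\Delta\le K^{-2}$, use the first bound and $\|r^2\|_N\le\|r\|_\infty\|r\|_N$. Otherwise use the second bound and Lemma 2(b), whose error is at most $K^{-5}\le\Delta^{5/2}$. $\square$

**Lemma 6.** *Let $|a|,|b|\le1$, $(h,\phi)\in\mathcal U(q_0)$ and $v\in[0,1]^N$. Then*

$$\Delta(a)\le C\{\mathcal L+\mathcal E(v)+\eta\}.$$

*If, in addition, $(f_a,f_b)$ is uniformly within $C\eta$ of $(h,\phi)(u_k)$, then $\mathcal L\le C\{\mathcal E(v)+\eta\}$.*

*Proof.* Write $t=u_k$. Since $|\phi'-mh'|\le C\theta$ and $m$ is Lipschitz,

$$\big|\phi(t)-\phi(v)-m(w)\{h(t)-h(v)\}\big|\le C(\theta+|t-v|)\,|t-v|,\qquad w\in\{t,v\}. \tag{7}$$

Taking $w=v$ proves the second assertion.

For the first, observe that $\hat f_b-\phi(t)-m(t)\{\hat f_a-h(t)\}$ equals

$$\{e^*-m(v)e\}-\{m(t)-m(v)\}e-\big[\phi(t)-\phi(v)-m(t)\{h(t)-h(v)\}\big].$$

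As $|t-v|\le1$, we have $(t-v)^2e^2\le(t-v)^4+\rho(e)$. With (7), this bounds the sample norm of the expression by $C\{\mathcal L+\mathcal E(v)\}$. Remove the hats and pass to the population by Lemma 2(a). The coefficient of $m(u_k)$ that involves the other locations is $-r$, so Lemma 1 bounds $\|r\|$ as claimed. $\square$

### Proof of Theorem 1

**Every visible location is found.** Take the starting value from Lemma 4, and the $q_0$ for which $\mathcal U(q_0)$ contains the spline approximation of the curve in Definition 1.

For a small constant $\Delta_0$, we show that all iterates satisfy

$$\Delta(a)\le\Delta_0,\qquad g_k'\ge1/(4B). \tag{8}$$

The starting value does so by Lemma 1 and (6), once $\delta$ is small.

Suppose (8) holds, and write $\Delta=\Delta(a)$. Lemma 5 gives $\mathcal E(v)\le C(\theta\Delta+\Delta^{5/4}+\eta)$. The vectors in Definition 1 are feasible in (3), so the minimum of $\mathcal L$ is at most $C\{\mathcal E(v)+\eta\}$ by Lemma 6. The same lemma bounds the next iterate $a^+$:

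$$\Delta(a^+)\le C(\theta\Delta+\Delta^{5/4}+\eta)\le\Delta/2+C\eta, \tag{9}$$

provided $\theta$ and $\Delta_0$ are small. This preserves the first part of (8).

For the second part, the minimizer has $\|e\|_N^2\le\mathcal L+\mathcal L^2\le C\Delta_0$. Hence $\|f_{a^+}-h(u_k)\|_N\le C\sqrt{\Delta_0}$, where $h$ is the fitted function. Lemmas 2(a) and 1, followed by (6), give $\|(g_k^+)'-h'\|_\infty\le C\Delta_0^{1/5}$. Since $h'\ge1/(2B)$, (8) is preserved.

By (9), the last iterate has $\Delta\le C\eta$. By Lemma 5, its rank vector satisfies $d_k(v)\le C\eta$. The vectors in Definition 1 then show that $v$ passes Step 5 for a sufficiently large $C_1$.

**Every accepted vector comes from one location.** Let $v$ be accepted through $(a,b,h,\phi)$, and put $g=f_a$ and $f=f_b$, with components $g_k$ and $f_k$. Extend $F=\phi\circ h^{-1}$ linearly to $\mathbb R$, so that $F'$ is bounded and Lipschitz. Then $W=f-F(g)$ has $\|W\|_N\le C\eta$. By Lemma 2(b), $\|W\|\le\nu$ for a negligible $\nu$.

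Fix $j\ne k$, and replace $u_j,u_k$ by independent uniform variables. This increases $\|W\|$ by at most a factor $B$. Applying the $L^2$ interpolation inequality in each of these variables gives $\|\partial_jW\|+\|\partial_kW\|\le C\sqrt\nu$ under the new law. Since $\partial_kW=f_k'-F'(g)g_k'$, the unknown function $F'$ cancels in $g_j'\partial_kW-g_k'\partial_jW$. Thus

$$\|f_k'\otimes g_j'-g_k'\otimes f_j'\|_{L^2([0,1]^2)}\le C\sqrt\nu. \tag{10}$$

We have $c\le\|g\|_N\le\sum_k\|g_k'\|$, so some $k$ has $\|g_k'\|\ge c/K$. Put $\lambda=\langle f_k',g_k'\rangle/\|g_k'\|^2$ and $p=f-\lambda g$. Then $|\lambda|\le CK$ and $p_k'\perp g_k'$, so (10) becomes

$$\|p_k'\|^2\|g_j'\|^2+\|g_k'\|^2\|p_j'\|^2\le C\nu\qquad(j\ne k). \tag{11}$$

The second term shows that $\sum_{j\ne k}\|p_j'\|$ is negligible.

Because $\phi'/h'$ varies by a fixed amount, $\inf_\lambda\|\phi-\lambda h\|\ge c$. This follows from (6) for bounded $\lambda$, and is immediate for large $|\lambda|$. The entries of $v$ form a uniform grid, so $\|p\|_N\ge c$, and hence $\|p_k'\|\ge c$. The first term of (11) now shows that $r=g-g_k$ is negligible in supremum norm.

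**Every accepted vector is accurate.** We first show that $g_k$ is monotone. Suppose $|g_k'|\le\tau$ somewhere, for a constant $\tau<1/2$. Then $g_k$ maps an interval of length $\tau$ into one of length $C\tau^2$. Since $\|h(v)-g_k(u_k)\|_N$ is negligible, Lemma 2(c) and Chebyshev's inequality place at least $N\tau/2$ of the $h(v_i)$ in an interval of length $C\tau^2$. These values are spaced at least $1/(2BN)$ apart, which is a contradiction for small $\tau$.

After reflecting $u_k$ if necessary, $g_k'\ge\tau$, where $\tau$ depends only on $B$. Now $v$ is the rank vector of $h(v)=f_a+\zeta$, with $\|\zeta\|_N\le(C_1+1)\eta$. The accepted fit also has $\mathcal L\le CC_1\eta$. Lemmas 5–6 give

$$\Delta\le C(\theta\Delta+\Delta^{5/4})+CC_1\eta .$$

Since $\theta$ is small and $\Delta$ is negligible, we conclude that $\Delta\le C\eta$. Lemma 5 then gives $d_k(v)\le C\eta$.

**Duplicates and running time.** Lemmas 1 and 2(a) give $d_k(u_j)\ge c$ for $j\ne k$. Hence accepted vectors are duplicates exactly when they correspond to the same location. The failure probabilities in Lemmas 2 and 4 sum to $\alpha$.

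Step 3 makes $e^{C\omega^2}\log(2K/\alpha)$ draws, the net has bounded size, and each program has size $(NP)^C$. Condition (4) gives $K\le N$ and $\log(2K/\alpha)\le N$. This proves the running time bounds. $\square$

### Proof of Theorem 2

Use independent locations and the base curves $\gamma_k(t)=(t-\frac12)\mathbf e_{2k-1}+(t^2-\frac13)\mathbf e_{2k}$, where the $\mathbf e_j$ are coordinate vectors. It suffices to prove the two terms of the bound separately.

*The term in $N$.* Let $\varphi_3$ be the shifted Legendre polynomial of degree three, and put $\tau=c\sqrt{\log(2K)/N}$. In model $0$, the base curves are evaluated at independent uniform variables $w_1,\dots,w_K$. In model $k\ge1$, $w_k$ instead has density $1+\tau\varphi_3$. The corresponding uniform location is

$$u_k=w_k+\tau\int_0^{w_k}\varphi_3 .$$

Orthogonality keeps the curves centered, and all these models satisfy the stated conditions.

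Reveal the sample values of $w$. The conditional law of the data is the same in all models, so the Kullback–Leibler divergence of each model from model $0$ is at most $CN\tau^2$. For small $c$, every test among these $K+1$ models errs with probability at least an absolute constant under one of them (Tsybakov, 2009, Theorems 2.2 and 2.5).

With probability at least $1-CK^2e^{-cN}$, distinct columns of $w$ are a constant distance apart up to reflection, and $d_k(w_k)\ge c\tau$ in model $k$. On this event, estimating all locations to within a small multiple of $\tau$ identifies the perturbed column, if there is one. This gives the first term.

*The term in $P$.* Use model $0$, and divide $[0,1]$ into $\lceil\sqrt P\rceil$ equal cells. Reveal the cell containing each $u_{i1}$, together with all other locations. The mean of $x_i$ varies by at most a constant within a cell. So the conditional mutual information between the first location vector and the data is at most $CN$.

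By the volume formula for Euclidean balls, the conditional probability of lying within $\|\cdot\|_N$-distance $c/\sqrt P$ of one of $2K$ fixed vectors is at most $2K(Cc)^N$. For small $c$, Fano's inequality bounds the probability of success by $1/2$. $\square$

### Proof of Theorem 3

Write $f=\sum_kf_{jk}$. Set column $j$ of the data to zero, and regard the change as additional residual error. Assumption 2 and Lemma 2(a), applied to $f/\sqrt K$, give $\|f\|_N\le C\sqrt K$. Theorem 1 therefore applies with tolerance $C\sqrt K\eta$. After relabeling and reflection, it yields $\|\hat u_k-u_k\|_N\le C\sqrt K\eta$ for all $k$. These estimates are independent of the residuals in column $j$.

Let $L=\lceil N^{1/(2\beta+1)}\rceil$. Consider sums of $K$ centered splines of degree $\lceil\beta\rceil$ on $L$ equal intervals, each with Lipschitz constant at most $C$. They form a convex subset of a space of dimension $CKL$. By standard spline approximation, this set contains an $f^*$ whose components are uniformly within $CL^{-\beta}$ of those of $f$. Assumption 2 and Lemma 2(a) give

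$$\|f^*-f\|_N\le C\sqrt K(L^{-\beta}+\eta).$$

For every function in the set, evaluating at $\hat u$ instead of $u$ changes the sample vector by at most $CK^{3/2}\eta$ in $\|\cdot\|_N$.

Let $\hat f$ be the least squares fit of column $j$ on $\hat u$ over this set. Given $\hat u$, the projection of the Gaussian residuals onto the spline space has sample norm at most $C\sqrt{\{KL+\log(1/\alpha)\}/N}$, with probability at least $1-\alpha$. Comparing the residual sums of squares of $\hat f$ and $f^*$ gives

$$\|\hat f-f\|_N\le C\big(\sqrt K\,L^{-\beta}+\sqrt{KL/N}+K^{3/2}\eta\big).$$

Lemma 2(a), applied to $(\hat f-f)/\sqrt K$ after rescaling by a constant, gives the same bound for $\|\hat f-f\|$. The first moment inequality in Assumption 2 completes the proof. $\square$
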